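# A SHORT PROOF OF THE CONVERGENCE RATE OF THE DIFFERENCE-BASED AUTOCORRELATION MATRIX ESTIMATE FOR fMRI DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a semiparametric model for single-voxel fMRI, Guo and Zhang (2015) showed that a $g_n$-banded difference-based estimate of the error autocorrelation matrix $\mathbf R$ has $L_\infty$ error $O_P(g_n^7/n^{1/2})$. They require $g_n^{14}/n\to0$, a fourth-moment bound, and errors that are $g_n$-dependent or linear with sufficiently fast decaying coefficients. We give a short elementary proof, based on a telescoping identity, an orthogonal projection and a variance calculation. It improves the rate to $g_n^{11/2}/n^{1/2}$ plus an explicit banding bias, and the stimuli need only be independent of the errors. Under their eigenvalue and rate conditions, it also yields their second theorem, on mean square convergence of an estimate of $\mathbf R^{-1}$ thresholded at $Dn^\omega$, whenever $1/30\le\omega<1/2$. For $\omega<1/30$ we show that the second theorem is false as stated, and we prove it with the added condition $\|\mathbf R^{-1}\|_\infty\le Dn^\omega-1$.

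*Key words and phrases:* Autocorrelation matrix, banding, difference-based method, fMRI, inverse, semiparametric model.

## 1. Introduction

The signal recorded at one voxel in functional magnetic resonance imaging (fMRI) combines a response to stimuli, a slow drift and serially correlated noise. The semiparametric activation tests of Zhang and Yu (2008) need an estimate of the inverse of the noise correlation matrix $\mathbf R$. Differencing the data makes it possible to estimate $\mathbf R$ without fitting the drift.

Difference-based autocovariance estimates have been studied for $m$-dependent errors (Müller and Stadtmüller (1988); Tecuapetla-Gómez and Munk (2017); Levine and Tecuapetla-Gómez (2019)) and for autoregressive errors (Hall and Van Keilegom (2003)). For an observed stationary series, banded estimates were analyzed by Wu and Pourahmadi (2009) and Xiao and Wu (2012). For fMRI, Zhang et al. (2008) used second differences with a fixed band. Guo and Zhang (2015), hereafter GZ, let the banding parameter $g_n$ grow with $n$. Their main result, Theorem 1 of GZ, is the rate $\|\widehat{\mathbf R}-\mathbf R\|_\infty=O_P(g_n^7/n^{1/2})$ under conditions recalled below.

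The proof in GZ takes nine lemmas. It inverts a pentadiagonal matrix entry by entry, using formulas of Hoskins and Ponzo (1972) and two rank-one updates. It treats the sample autocovariances by truncation, blocking and a martingale decomposition, and it spends four lemmas on the preliminary regression. We are not aware of another proof of this theorem. Related multiple-run models appear in Zhang, Han, and Jia (2016) and Zhang et al. (2023); we have not compared our argument with the proofs there.

Our proof has three short lemmas and uses no outside result beyond elementary inequalities. It rests on the following observations.

1. The pentadiagonal system is a fourth-difference equation for an *even* sequence. Telescoping gives one inequality that covers invertibility, noise amplification and banding bias.
2. The preliminary regression subtracts a projection of fixed rank that is independent of the noise. A trace bounds its effect, so neither the regression coefficients nor the Gram matrix need be studied.
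3. Once the noise is scaled to unit variance, a direct variance calculation suffices for the sample autocovariances.

The tools themselves are classical. The variance calculation is the one behind Bartlett's formula (Brockwell and Davis (1991, Sec. 7.3)). The tail bound on the autocorrelations and the final passage from covariances to correlations are adapted from GZ.

We also revisit Theorem 2 of GZ, on the refined inverse with threshold $Dn^\omega$. Its proof infers from eigenvalue bounds that $\|\mathbf R^{-1}\|_\infty$ is bounded, which can fail when $g_n\to\infty$. We prove that theorem as stated for $\omega\ge1/30$. For smaller $\omega$ we give a counterexample and a corrected statement.

Section 2 describes the model and the estimates, Section 3 states the results, and Section 4 comments on their scope. The Appendix contains the conditions and complete proofs.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|A\|_\infty=\max_i\sum_j|a_{ij}|$. For symmetric $A$ we have $\|A\|\le\|A\|_\infty$, and $A\succ0$ means that $A$ is positive definite. For a sequence $u$ on $\mathbb Z$, let
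$$\Delta u(k)=u(k-1)-2u(k)+u(k+1).$$
The positive constants $c$ and $C$ are free of $n$ and may change between occurrences.

## 2. Model and Method

### 2.1. Semiparametric model for single-voxel fMRI

The model of Zhang and Yu (2008) is
$$\mathbf y=\mathbf S\mathbf h+\mathbf d+\boldsymbol\epsilon. \tag{2.1}$$
Here $\mathbf y\in\mathbb R^n$ is the signal, $\mathbf S$ is an $n\times p$ stimulus matrix with $p$ fixed, and $\mathbf h$ is the hemodynamic response. The drift $\mathbf d=(d_1,\dots,d_n)^T$ is deterministic. The error $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$ has mean zero, autocovariance $\gamma$ and autocorrelation $\rho=\gamma/\gamma(0)$. The target is $\mathbf R=\{\rho(i-j)\}_{i,j=1}^n$.

### 2.2. Assumption of the error process

The law of the error may depend on $n$, and we take $1\le g_n\le n-3$. As in GZ, the error is of one of two types. Under Condition A1 it is a linear process whose coefficients decay like $|2j|^{-\alpha_n}$ for $|j|>g_n/2$, where $\alpha_n>4$. Under Condition B1 it is stationary and $g_n$-dependent. The banding bias is measured by
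$$b_n=\begin{cases}(g_n+1)^{5/2-\alpha_n}, & \text{under A1},\\ 0, & \text{under B1}.\end{cases}$$

### 2.3. Estimation of the error autocorrelation matrix

Let $\mathbf D_1$ and $\mathbf D_2$ be the matrices that take first and second differences of a vector in $\mathbb R^n$. The second differences $x_i=\epsilon_i-2\epsilon_{i-1}+\epsilon_{i-2}$ of the error have autocovariance
$$\gamma_e=\Delta^2\gamma. \tag{2.2}$$
The estimate of GZ inverts this relation in two steps.

**Step I.** Let $\widehat{\mathbf h}$ minimize $\|\mathbf D_1(\mathbf y-\mathbf S\mathbf h)\|$, and put $(\widehat e_3,\dots,\widehat e_n)^T=\mathbf D_2(\mathbf y-\mathbf S\widehat{\mathbf h})$. All minimizers give the same residuals. Compute
$$\widehat\gamma_e(k)=\frac1n\sum_{i=3}^{n-k}\widehat e_i\widehat e_{i+k},\qquad 0\le k\le g_n.$$

**Step II.** Let $\widehat\gamma$ be the even sequence that vanishes for $|k|>g_n$ and satisfies
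$$\Delta^2\widehat\gamma(k)=\widehat\gamma_e(k),\qquad 0\le k\le g_n. \tag{2.3}$$
Set $\widehat\rho=\widehat\gamma/\widehat\gamma(0)$ and $\widehat{\mathbf R}=\{\widehat\rho(i-j)\}_{i,j=1}^n$. If $\widehat\gamma(0)=0$, set $\widehat{\mathbf R}=\mathbf I_n$.

In the unknowns $\widehat\gamma(0),\dots,\widehat\gamma(g_n)$, the system (2.3) has rows $(6,-8,2,0,\dots)$, $(-4,7,-4,1,0,\dots)$, $(1,-4,6,-4,1,0,\dots)$, and so on. This is the matrix $A_{g_n}$ of GZ, and Lemma 1 shows that it is invertible. Thus $\widehat{\mathbf R}$ equals their estimate whenever theirs is defined.

For constants $D>0$ and $0<\omega<1/2$, their refined estimate of $\mathbf R^{-1}$ is
$$\widehat{\mathbf R}_*^{-1}=\begin{cases}\widehat{\mathbf R}^{-1}, & \text{if }\widehat{\mathbf R}\succ0\text{ and }\|\widehat{\mathbf R}^{-1}\|_\infty\le Dn^\omega,\\ \mathbf I_n, & \text{otherwise}.\end{cases} \tag{2.4}$$

## 3. Theoretical Results

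Besides A1 or B1, we assume that the squared increments of the drift have a bounded sum (A3′) and that $\mathbf S$ is independent of $\boldsymbol\epsilon$ (A4′). Both follow from Conditions A2–A5 of GZ.

**Theorem 1.** *Assume A3′, A4′, and either A1 or B1.*

(i) *There are random variables $X_n\ge0$ and a constant $C_1$ such that*
$$\min\{1,\|\widehat{\mathbf R}-\mathbf R\|_\infty\}\le X_n+C_1b_n,\qquad E(X_n^2)\le C\,\frac{g_n^{11}}{n}. \tag{3.1}$$
*Hence $\|\widehat{\mathbf R}-\mathbf R\|_\infty=O_P(g_n^{11/2}/n^{1/2}+b_n)$ whenever this rate tends to zero.*

(ii) *Suppose that $g_n^{14}/n\to0$ and, under A1, that $n=o(g_n^{8+2\alpha_n}+2^{\alpha_n})$. Then*
$$\|\widehat{\mathbf R}-\mathbf R\|_\infty=O_P(g_n^{13/2}/n^{1/2}),\quad\text{and in particular}\quad\|\widehat{\mathbf R}-\mathbf R\|_\infty=O_P(g_n^{7}/n^{1/2}).$$

Part (ii) contains Theorem 1 of GZ in full. For the inverse we add their Condition A6, which keeps the eigenvalues of $\mathbf R$ away from $0$ and $\infty$.

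**Theorem 2.** *Assume A3′, A4′, A6, and either B1, or A1 with $\alpha_ng_n\to\infty$. Suppose that $g_n^{13}/n^{1-2\omega}\to0$ and that*
$$\|\mathbf R^{-1}\|_\infty\le Dn^\omega-1\quad\text{for all large }n. \tag{3.2}$$
*Then*
$$E\big(\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty^2\big)=O\big(g_n^{13}/n^{1-2\omega}+g_n^2b_n^2\big)\to0.$$
*Condition (3.2) follows from the other assumptions if $g_n=o(n^{2\omega})$. This is the case if $\omega\ge1/30$ and $g_n^{14}/n^{1-2\omega}\to0$.*

Theorem 2 of GZ asserts this convergence for every $0<\omega<1/2$, assuming $g_n^{14}/n^{1-2\omega}\to0$ but not (3.2). We therefore recover it for $\omega\ge1/30$. We also recover it for every $\omega$ when $\|\mathbf R^{-1}\|_\infty$ is bounded, which is the case their proof treats.

Condition (3.2) is nearly necessary. By (2.4), $\|\widehat{\mathbf R}_*^{-1}\|_\infty\le\max\{1,Dn^\omega\}$, so convergence forces $\|\mathbf R^{-1}\|_\infty\le Dn^\omega+o(1)$. For smaller $\omega$, the condition cannot be dropped.

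**Proposition 1.** *Let $0<\omega<1/30$. There is a model that satisfies B1, Conditions A2–A6 of GZ and $g_n^{14}/n^{1-2\omega}\to0$, in which $\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty\to\infty$ for every $D>0$ and every realization of the data.*

## 4. Discussion

The exponent $11/2$ has three sources. Each differenced autocovariance has error of order $(g_n/n)^{1/2}$. Solving the fourth-difference equation costs a factor $g_n^4$, and summing along a row of the matrix costs a factor $g_n$. We do not claim that this exponent is optimal. As in GZ, the theory concerns deterministic $g_n$, $D$ and $\omega$.

The counterexample needs a band that grows like a power of $n$, so it does not affect bounded or logarithmic bands. It reflects the known lack of norm control in Wiener's inversion lemma (see Nikolski (1999)).

## Appendix: Conditions and Proofs

The labels follow GZ, and a prime marks a weakened condition.

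**Condition A.**

- **A1.** The error is $\epsilon_i=\sum_{j\in\mathbb Z}\phi_jw_{i-j}$. The $w_i$ are independent, with mean zero, a fixed common variance $\sigma_w^2>0$ and uniformly bounded fourth moments. The coefficients may depend on $n$. They are uniformly bounded, $\phi_0=1$, and $|\phi_j|\le C|2j|^{-\alpha_n}$ for $|j|>g_n/2$, where $\alpha_n>4$.
- **A3′.** $\|\mathbf D_1\mathbf d\|\le C$.
- **A4′.** $\mathbf S$ is independent of $\boldsymbol\epsilon$.
- **A6.** The eigenvalues of $\mathbf R$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$.

**Condition B.**

- **B1.** The error is stationary and $g_n$-dependent with mean zero, $c\le\gamma(0)\le Cg_n$, and $E(\epsilon_i^4)\le C\gamma_e(0)^2$.

Conditions A3 and A5 of GZ take $d_i=d(i/n)$ for a fixed function $d\in C^2[0,1]$, which gives $\|\mathbf D_1\mathbf d\|^2=O(1/n)$. Their A4 consists of A4′ together with stationarity, finite-range dependence and fourth moments for the stimuli. Their A2 requires the differenced stimuli to have a nondegenerate covariance matrix. We use neither A2 nor the additional parts of A4.

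**Notation.** Write $g=g_n$, $\alpha=\alpha_n$ and $G=g+1$. Both A1 and B1 give $\gamma(0)\ge c$. Dividing (2.1) by $\gamma(0)^{1/2}$ leaves $\mathbf R$ and $\widehat{\mathbf R}$ unchanged and preserves A3′ and A4′. We make this normalization throughout. Then $\gamma=\rho$ and $|\gamma_e(k)|\le16$, and under B1 we have $E(\epsilon_i^4)\le C$.

**Proof.** Theorem 1 uses Lemmas 1–3. Lemma 4 is needed only for the inverse.

**Lemma 1.** *Let $u$ be an even sequence on $\mathbb Z$, and put $F=\sum_{k=0}^g|\Delta^2u(k)|$ and $B=|u(G)|+|u(G+1)|$. Then*
$$\max_{0\le k\le g}|u(k)|\le2G^3F+2GB.$$
*In particular, (2.3) has exactly one solution.*

*Proof:* For any even sequence $v$ and $k\ge0$, telescoping gives
$$v(k+1)-v(k)=\frac12\sum_{|j|\le k}\Delta v(j). \tag{S.1}$$
Applied to $\Delta u$, this shows that $|\Delta u(k+1)-\Delta u(k)|\le F$ for $0\le k\le g$. Hence $|\Delta u(j)-\Delta u(0)|\le GF$ for $|j|\le G$. Applying (S.1) to $u$ now gives
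$$\big|u(k+1)-u(k)-(k+\tfrac12)\Delta u(0)\big|\le G^2F,\qquad0\le k\le G.$$
The case $k=G$ yields $(G+\frac12)|\Delta u(0)|\le B+G^2F$. Therefore $|u(k+1)-u(k)|\le B+2G^2F$ for all $0\le k\le G$. Summing at most $G$ such increments back from $u(G)$, we obtain $|u(k)|\le B+G(B+2G^2F)$, which proves the bound.

Taking $F=B=0$ shows that the square system (2.3) has trivial kernel. ■

**Lemma 2.** *Under A1 or B1, $|\rho(k)|\le Cb_nk^{-2}$ for $k>g$. Consequently, $\sum_{k>g}|\rho(k)|\le Cb_n/g$ and $\sum_{k\in\mathbb Z}|\rho(k)|\le Cg$.*

*Proof:* Under B1, $\rho(k)=0$ for $k>g$. Under A1, $\rho(k)=\sum_j\phi_j\phi_{j+k}/\|\phi\|^2$ and $\|\phi\|\ge1$. The Cauchy–Schwarz inequality on the at most $G$ indices with $|j|\le g/2$ gives
$$\sum_j|\phi_j|\le G^{1/2}\|\phi\|+C\le CG^{1/2}\|\phi\|^2.$$
If $k>g$, one of $|j|$ and $|j+k|$ is at least $k/2>g/2$, so the corresponding coefficient is at most $Ck^{-\alpha}$ in absolute value. Thus $|\rho(k)|\le CG^{1/2}k^{-\alpha}\le Cb_nk^{-2}$. The two sums are bounded by using this, $|\rho|\le1$ and $b_n\le1$. ■

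**Lemma 3.** *Under A3′, A4′, and A1 or B1, there is a random variable $Y\ge0$ with $E(Y^2)\le Cg^3/n$ such that*
$$\sum_{k=0}^g|\widehat\gamma_e(k)-\gamma_e(k)|\le Y\qquad\text{whenever }Y\le1.$$

*Proof:* First consider the autocovariances of $\mathbf x=\mathbf D_2\boldsymbol\epsilon$. For $0\le k\le g$, put
$$Z_k=\Big|\frac1n\sum_{i=3}^{n-k}x_ix_{i+k}-\gamma_e(k)\Big|.$$
We claim that, for each $i$,
$$\sum_j|\operatorname{cov}(x_ix_{i+k},\,x_jx_{j+k})|\le Cg. \tag{S.2}$$
Under B1 the terms are bounded, and they vanish for $|i-j|>2g+2$. Under A1, write $x_i=\sum_r\psi_{i-r}\xi_r$ with $\xi_r=w_r/\sigma_w$, so that $\|\psi\|^2=\gamma_e(0)\le16$. Expanding the product shows that the covariance in (S.2) equals
$$\gamma_e(j-i)^2+\gamma_e(j-i+k)\gamma_e(j-i-k)+\sum_r\{E(\xi_r^4)-3\}\,\psi_{i-r}\psi_{i+k-r}\psi_{j-r}\psi_{j+k-r}.$$
By the Cauchy–Schwarz inequality, the sum in (S.2) is at most $2\sum_j\gamma_e(j)^2+C\|\psi\|^4$. This is at most $Cg$ by (2.2) and Lemma 2, proving the claim.

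The average in $Z_k$ thus has variance at most $Cg/n$, and its bias is at most $16(g+2)/n$. Hence $E(Z_k^2)\le Cg/n$.

Next consider the regression. Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf D_1\mathbf S$. Write $\mathbf D_2=\mathbf D_0\mathbf D_1$, where $\mathbf D_0$ is again a first-difference matrix, so that $\|\mathbf D_0\|,\|\mathbf D_1\|\le2$. Least squares gives $\mathbf D_1(\mathbf y-\mathbf S\widehat{\mathbf h})=(\mathbf I-\mathbf P)\mathbf D_1(\mathbf d+\boldsymbol\epsilon)$, and so
$$\widehat{\mathbf e}=\mathbf x+\boldsymbol\delta,\qquad\boldsymbol\delta=\mathbf D_0\{(\mathbf I-\mathbf P)\mathbf D_1\mathbf d-\mathbf P\mathbf D_1\boldsymbol\epsilon\}.$$
Since $\mathbf P$ has rank at most $p$ and is independent of $\boldsymbol\epsilon$, Lemma 2 gives
$$E\|\mathbf P\mathbf D_1\boldsymbol\epsilon\|^2=E\operatorname{tr}(\mathbf P\mathbf D_1\mathbf R\mathbf D_1^T\mathbf P)\le4p\|\mathbf R\|_\infty\le Cg.$$
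Together with A3′, this shows that $W=\|\boldsymbol\delta\|/n^{1/2}$ satisfies $E(W^2)\le Cg/n$.

Finally, $\|\mathbf x\|/n^{1/2}\le(16+Z_0)^{1/2}\le4+Z_0/8$. When $W\le1$, the Cauchy–Schwarz inequality gives
$$|\widehat\gamma_e(k)-\gamma_e(k)|\le Z_k+2(4+Z_0/8)W+W^2\le Z_k+Z_0+9W.$$
Take $Y=\sum_{k=0}^g(Z_k+Z_0+9W)$. Then $Y\le1$ implies $W\le1$, and $E(Y^2)\le Cg^3/n$ by Minkowski's inequality. ■

**Proof of Theorem 1.** Let $u=\widehat\gamma-\gamma$ and $U=\max_{0\le k\le g}|u(k)|$. By (2.2) and (2.3), $\Delta^2u(k)=\widehat\gamma_e(k)-\gamma_e(k)$ for $0\le k\le g$, while $u(k)=-\rho(k)$ for $k>g$. Lemmas 1–3 show that $U\le2G^3Y+Cb_n/G$ when $Y\le1$. So, with $X_n=16G^4Y$ and a suitable constant $C_1$,
$$8GU+2\sum_{k>g}|\rho(k)|\le X_n+C_1b_n\qquad\text{whenever }Y\le1.$$
Also $E(X_n^2)\le Cg^{11}/n$.

The first inequality in (3.1) is trivial if $X_n+C_1b_n>1$. Otherwise $Y\le1$, and hence $U\le1/2$. Then $\widehat\gamma(0)\ge1/2$ and
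$$|\widehat\rho(k)-\rho(k)|=\frac{|u(k)-\rho(k)u(0)|}{\widehat\gamma(0)}\le4U,\qquad1\le k\le g.$$
It follows that
$$\|\widehat{\mathbf R}-\mathbf R\|_\infty\le2\sum_{k\ge1}|\widehat\rho(k)-\rho(k)|\le8GU+2\sum_{k>g}|\rho(k)|\le X_n+C_1b_n.$$
This proves (3.1), and Markov's inequality gives the rate in (i).

For (ii), $b_n=0$ under B1. Under A1, $g^{8+2\alpha}+2^\alpha\le2G^{8+2\alpha}$, so $nb_n^2=nG^{5-2\alpha}=o(G^{13})$. In both cases the rate in (i) is $O(g^{13/2}/n^{1/2})$, which tends to zero. ■

For the inverse, recall a consequence of the Neumann series. If $A$ is invertible and $\|A^{-1}\|_\infty\|A'-A\|_\infty\le1/2$, then $A'$ is invertible and
$$\|A'^{-1}\|_\infty\le2\|A^{-1}\|_\infty,\qquad\|A'^{-1}-A^{-1}\|_\infty\le2\|A^{-1}\|_\infty^2\|A'-A\|_\infty. \tag{S.3}$$
The next lemma uses the standard approximation of an inverse by powers of a banded matrix (Demko, Moss, and Smith (1984); Bickel and Lindner (2010)).

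**Lemma 4.** *Assume A6, A1 or B1, and $b_n\to0$. There is a constant $K\ge1$ such that $\|\mathbf R^{-1}\|_\infty\le Kg^{1/2}$ for all large $n$.*

*Proof:* Let $M$ be $\mathbf R$ with the entries at $|i-j|>g$ set to zero. By Lemma 2, $\|\mathbf R-M\|_\infty\le Cb_n/g$, so the eigenvalues of $M$ lie in $[c_0/2,2C_0]$ for large $n$. Thus $N=\mathbf I_n-M/(2C_0)$ has $\|N\|\le\theta=1-c_0/(4C_0)<1$. Each row of $N^r$ has at most $2rg+1$ nonzero entries and Euclidean norm at most $\theta^r$. Hence
$$\|M^{-1}\|_\infty\le\frac1{2C_0}\sum_{r\ge0}(2rg+1)^{1/2}\theta^r\le Cg^{1/2}.$$
Now apply (S.3) with $A=M$ and $A'=\mathbf R$. ■

**Proof of Theorem 2.** We first check that $gb_n\to0$. This is trivial under B1. Under A1, $\alpha>4$ and Bernoulli's inequality give $gb_n\le G^{-\alpha/8}\le(1+\alpha g)^{-1/8}\to0$. In particular, Lemma 4 applies.

As in GZ and Cai and Zhou (2012), we split the expectation according to whether $\widehat{\mathbf R}$ is close to $\mathbf R$. Let $n$ be large, and put
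$$V=X_n+C_1b_n,\qquad\eta=\min\{c_0/2,\,1/(2K^2)\},\qquad Q=\{gV\le\eta\}.$$
On $Q$, (3.1) gives $\|\widehat{\mathbf R}-\mathbf R\|_\infty\le V\le c_0/2$, so $\widehat{\mathbf R}\succ0$. By Lemma 4 and (S.3),
$$\|\widehat{\mathbf R}^{-1}-\mathbf R^{-1}\|_\infty\le2K^2gV\le1.$$
With (3.2), this shows that $\widehat{\mathbf R}_*^{-1}=\widehat{\mathbf R}^{-1}$ on $Q$.

Off $Q$, the error is at most $2Dn^\omega$ by (2.4) and (3.2). Since $gb_n\to0$, we have $P(Q^c)\le P(gX_n>\eta/2)\le Cg^{13}/n$. Therefore
$$E\big(\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty^2\big)\le Cg^2E(V^2)+Cn^{2\omega}P(Q^c)\le C\big(g^2b_n^2+g^{13}/n^{1-2\omega}\big).$$

If $g=o(n^{2\omega})$, Lemma 4 gives (3.2). Lastly, $g^{14}/n^{1-2\omega}\to0$ means that $g=o(n^{(1-2\omega)/14})$, and $(1-2\omega)/14\le2\omega$ when $\omega\ge1/30$. ■

**Proof of Proposition 1.** Choose $\kappa$ with $2\omega<\kappa<(1-2\omega)/14$, and let $g$ be the power of two in $(n^\kappa/2,n^\kappa]$. Then $g^{14}/n^{1-2\omega}\to0$ and $g^{1/2}/n^\omega\to\infty$.

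When $g$ is a power of two, the Rudin–Shapiro construction provides signs $\sigma_1,\dots,\sigma_g\in\{-1,1\}$ with $|\sum_{k=1}^g\sigma_kz^k|\le(2g)^{1/2}$ for all $|z|=1$ (Rudin (1959); Balister (2019, Prop. 4(a))). Put
$$\rho(0)=1,\qquad\rho(\pm k)=\frac{\sigma_k}{20g^{1/2}}\quad(1\le k\le g),\qquad\rho(k)=0\quad(|k|>g).$$
The function $f(\lambda)=2\sum_{k=1}^g\rho(k)\cos k\lambda$ satisfies $|f|\le\sqrt2/10<1/7$. So $(1+f)/(2\pi)$ is the spectral density of a centered stationary Gaussian process with autocovariance $\rho$. This process is $g$-dependent, and $H=\mathbf R-\mathbf I_n$ has $\|H\|\le\sup|f|\le1/7$. Thus A6 holds, and B1 holds because $\gamma_e(0)\ge6\lambda_{\min}(\mathbf R)\ge36/7$.

Take zero drift and equally spaced times. Let $\mathbf S$ be one column of independent Bernoulli$(1/2)$ stimuli, independent of the error. Conditions A2–A5 of GZ then hold.

Now $\mathbf R^{-1}=\mathbf I_n-H+H^2\mathbf R^{-1}$, and $\|H^2\mathbf R^{-1}\|\le(1/49)(7/6)=1/42$. Consider entries $2,\dots,g+1$ of the first row. Their absolute values sum to $g^{1/2}/20$ for $H$, and to at most $g^{1/2}/42$ for $H^2\mathbf R^{-1}$. Hence $\|\mathbf R^{-1}\|_\infty\ge g^{1/2}/40$, and (2.4) gives
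$$\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty\ge g^{1/2}/40-\max\{1,Dn^\omega\}\to\infty.\qquad■$$
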